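# The Price of a Prior in Bayes-Assisted Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

FAB-PPI shortens prediction-powered confidence regions by placing a prior on the rectifier, and returns larger regions when the predictions disagree with that prior. We ask how large this loss can be. The answer is governed by one number $\lambda$, the largest ratio of the Laplacian of the marginal likelihood to the marginal likelihood itself. For every prior, dimension, confidence level and observation, the FAB region has at most $e^{\lambda}$ times the classical volume, and this constant is optimal. The bound comes from a bound on mean width, which passes through the Minkowski sum that defines FAB-PPI. A local version gives explicit proper priors, with a spike at zero and the tails of the horseshoe, whose regions are smaller than the classical one at every observation in dimension six or more. The main tool is a Gaussian isoperimetric inequality for which off-centre balls are extremal.

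## 1 Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023a) corrects a large set of machine learning predictions with a small labelled sample. Cortinovis and Caron (2025) observed that the correction is often expected to be small. Their method, FAB-PPI, uses this information through the frequentist, assisted by Bayes (FAB) construction of confidence regions. Their Figure 1 shows both the gain and its cost. As the bias of the predictor grows, the interval under a Gaussian prior expands without limit, while the interval under the horseshoe first overshoots the PPI interval and then returns to it. Their theory describes the return, but not the overshoot.

To be precise, let $\theta^\star\in\mathbb R^d$ solve $m_\theta+\Delta_\theta=0$. The measure of fit $m_\theta$ is estimated from unlabelled data and the rectifier $\Delta_\theta$ from labelled data. Given confidence regions $\mathcal R_\delta$ for $\Delta_\theta$ and $\mathcal T_{\alpha-\delta}$ for $m_\theta$, one reports
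$$
\mathcal C_\alpha=\{\theta\mid 0\in\mathcal R_\delta+\mathcal T_{\alpha-\delta}\}.\tag{1}
$$
PPI uses a classical region for $\mathcal R_\delta$, and FAB-PPI uses the Bayes-optimal one. The analyst must choose between them before seeing the labels, so it is natural to ask how much a given prior can lose.

Two difficulties arise. The FAB region is implicit, with a separate critical value for each candidate rectifier. Moreover, a bound on its volume is not enough, because a thin or disconnected set can become large after the Minkowski sum in (1).

In this work, we associate with each prior a number $\lambda$, which we call its price. The resulting guarantee is:

- **General**, as the volume ratio is at most $e^\lambda$ without any symmetry or tail assumption;
- **Sharp**, as no smaller constant works in all dimensions, whatever the values of $\lambda$ and the confidence level;
- **Compatible with (1)**, as it controls mean width, which is additive under Minkowski sums;
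- **Local**, which lets us identify proper heavy-tailed priors with no overshoot at all.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the results, and Section 5 describes their limits. All proofs are in the supplementary material.

## 2 Related Work

Bayes-optimal confidence regions go back to Pratt (1961, 1963) and were named FAB by Yu and Hoff (2018). Multivariate versions appear in Brown et al. (1995) and Tseng and Brown (1997), and related tests in McCormack and Hoff (2022). Farchione and Kabaila (2008) obtain scalar intervals of bounded length from a particular improper prior. Closest to our question, Cortinovis and Caron (2024) prove that scalar FAB regions are uniformly bounded when the marginal likelihood has regular exponential or power-law tails. They identify the limit for extreme observations, but do not quantify the maximum. We give an explicit bound in every dimension, and a necessary and sufficient condition for bounded diameter.

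The classical ball is admissible for $d\le2$ (Joshi, 1969), so some loss is then unavoidable. For $d\ge3$ it is inadmissible. Improved sets were constructed by Faith (1976), Hwang and Casella (1982), Shinozaki (1989) and Tseng and Brown (1997), among others; see Casella and Hwang (2012). These sets are not the FAB regions of a fixed prior. In point estimation, Laplacians of the marginal likelihood govern minimaxity (Stein, 1981), and proper Bayes minimax estimators exist for $d\ge5$ (Strawderman, 1971). The half-Cauchy prior gives one for $d\ge7$ (Maruyama and Matsuda, 2024).

Our proof adapts the level-set comparison method of Talenti (1976) and the semigroup proof of Gaussian isoperimetry by Bakry and Ledoux (1996). Gaussian perimeter has been studied with a penalty on the barycentre (Barchiesi et al., 2017; Barchiesi and Julin, 2020) and under central symmetry (Milman, 2026). We need a penalty on the second moment, and have not found the resulting inequality in the literature.

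## 3 Background

Let $\phi$ and $\gamma$ be the standard Gaussian density and measure on $\mathbb R^d$. Let $Z\sim\gamma$, and let $U$ be uniform on the unit sphere. We write $B(w,r)$ for a ball, $B_r=B(0,r)$, and $\nabla^2$ for the Laplacian. For $\delta\in(0,1)$, let $r_\lambda^2$ be the $(1-\delta)$ quantile of the noncentral law $\chi^2_d(\lambda)$, and set $r=r_0$.

### 3.1 Bayes-Optimal Confidence Regions

Let $W\mid\beta\sim\mathcal N(\beta,\mathrm I)$. A prior is a measure $\pi_0$ with full support, possibly improper, whose marginal likelihood $\pi(w)=\int\phi(w-\beta)\pi_0(d\beta)$ is finite everywhere. Set $\ell=\log\pi$ and
$$
\psi(w)=\ell(w)+\tfrac12|w|^2=\log\int e^{w\cdot\beta}\phi(\beta)\,\pi_0(d\beta).
$$
The function $\psi$ is smooth and superlinear, and its Hessian is positive definite. Up to a constant, the log Bayes factor $\log\{\pi(w)/\phi(w-\beta)\}$ equals
$$
T_\beta(w)=\psi(w)-\beta\cdot w-\min_{y}\{\psi(y)-\beta\cdot y\}.
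$$
Let $t_\delta(\beta)$ be the $(1-\delta)$ quantile of $T_\beta(\beta+Z)$. The FAB acceptance and confidence regions are
$$
A_\delta(\beta)=\{w\mid T_\beta(w)\le t_\delta(\beta)\},\qquad \mathcal R_\delta(w)=\{\beta\mid w\in A_\delta(\beta)\}.
$$
The region $\mathcal R_\delta$ has exact coverage $1-\delta$. For a proper prior, it minimises the prior expected volume under this constraint. It contains the posterior mean $\nabla\psi(w)$, at which $T_\beta(w)=0$. The flat prior gives the classical ball $B(w,r)$.

### 3.2 Multivariate FAB-PPI

Let $\widehat\Delta_\theta$ be the PPI estimator of the rectifier, or its power-tuned version (Angelopoulos et al., 2023b). Let $\widehat\Sigma_\theta$ be a nonsingular estimate of its covariance. We place the prior on the standardised rectifier, so that $\mathcal C^{\mathrm{FABPP}}_\alpha$ is the region (1) built from
$$
\widehat\Sigma_\theta^{1/2}\,\mathcal R_\delta\big(\widehat\Sigma_\theta^{-1/2}\widehat\Delta_\theta\big).
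$$
For $d=1$, this is the construction of Cortinovis and Caron (2025). For $d>1$, it uses the joint FAB region in place of their union bound over coordinates. The baseline $\mathcal C^{\mathrm{PP}}_\alpha$ corresponds to the flat prior, that is, to the chi-square ellipsoid.

### 3.3 Mean Radius

The mean radius of a nonempty set $K$ is half its mean width,
$$
\operatorname{rad}(K)=\mathbb E\sup_{y\in K}U\cdot y.
$$
It is invariant under translations and reflections, additive under Minkowski sums, and equal to the radius for a ball. Urysohn's inequality, applied to the convex hull, states that $\operatorname{vol}(K)\le\operatorname{vol}(B_1)\operatorname{rad}(K)^d$ (Schneider, 2014).

## 4 The Price of a Prior

**Definition 4.1.** The price of $\pi_0$ is
$$
\lambda(\pi_0)=\sup_w\Big(\frac{\nabla^2\pi(w)}{\pi(w)}\Big)_+=\sup_w\Big(\mathbb E\big[\,|\beta-w|^2\mid W=w\big]-d\Big)_+ .
$$

It is the largest amount by which the posterior squared error of the unshrunk estimate can exceed its frequentist value $d$.

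### 4.1 Theoretical Properties

The following result, proved in Section S2.3, answers our question.

**Theorem 4.2 (Worst-case loss).** *Let $\delta\in(0,1)$.*

*(i) If $\lambda(\pi_0)\le\lambda<\infty$, then, for every $d\ge1$ and $w\in\mathbb R^d$,*
$$
\operatorname{rad}\mathcal R_\delta(w)\le r_\lambda\sqrt{1+\lambda/d}\le e^{\lambda/d}\,r,\qquad \operatorname{vol}\mathcal R_\delta(w)\le e^{\lambda}\operatorname{vol}(B_r).
$$

*(ii) For every $\lambda>0$, the supremum of $\operatorname{vol}\mathcal R_\delta(w)/\operatorname{vol}(B_r)$ over $d$, $w$ and proper priors of price at most $\lambda$ equals $e^\lambda$.*

*(iii) If $\delta\le1/2$, then $\sup_w\operatorname{diam}\mathcal R_\delta(w)<\infty$ if and only if $\lambda(\pi_0)<\infty$.*

The key step, proved in Section S2.2, replaces all the implicit critical values by a single tabulated one.

**Theorem 4.3 (Noncentral chi-square comparison).** *Let $\lambda\ge0$. If $\nabla^2\pi\le\lambda\pi$ on $A_\delta(\beta)$, then $2t_\delta(\beta)\le r_\lambda^2$. In particular, under any prior of price at most $\lambda$, the statistic $2T_\beta(W)$ is stochastically no larger than $\chi^2_d(\lambda)$.*

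Equality holds in every dimension and at every level for $\pi_0(d\beta)=e^{\zeta\cdot\beta}d\beta$ with $|\zeta|^2=\lambda$, because then $2T_\beta(w)=|w-\beta+\zeta|^2$. The acceptance regions of this prior are off-centre balls, and their extremality has a geometric source. Write
$$
P(\Omega)=\int_{\partial\Omega}\phi,\qquad D(\Omega)=\int_\Omega(d-|z|^2)\,d\gamma .
$$

**Theorem 4.4 (Isoperimetry for off-centre balls).** *Let $\Omega\subset\mathbb R^d$ be a bounded open set with smooth boundary. Let $B$ be a ball of radius $R$, with any centre, such that $\gamma(B)=\gamma(\Omega)$. Then*
$$
P(\Omega)+\frac1{2R}\int_\Omega|z|^2\,d\gamma\;\ge\;P(B)+\frac1{2R}\int_B|z|^2\,d\gamma .
$$

Thus, every ball minimises Gaussian perimeter among such sets with the same measure and second moment. The proof is in Section S2.1.

### 4.2 Choosing the Prior

The price of a mixture is at most the largest price of its components. Let $p_\lambda$ be the multivariate Laplace density of $\sqrt{2\mathcal E/\lambda}\,Z$, where $\mathcal E$ is an independent standard exponential variable. Its Fourier transform is $\lambda/(\lambda+|\cdot|^2)$, so $\nabla^2p_\lambda\le\lambda p_\lambda$ as distributions. Hence convolving any probability distribution with $p_\lambda$ gives a prior of price at most $\lambda$. For instance, $\lambda=\log1.1$ caps the loss in volume at 10%.

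When $\lambda=0$, the marginal is superharmonic and Theorem 4.2 rules out any loss, but the prior is then improper. Proper priors can also avoid the loss, because Theorem 4.3 involves only the acceptance region. Consider the scale mixtures
$$
\beta\mid\nu\sim\mathcal N(0,\nu^2\mathrm I).\tag{2}
$$
We first give $\nu^2$ a density proportional to $(\eta^2+\nu^2)^{-1-c}$. This is a multivariate form of the normal-exponential-gamma (NEG) prior (Griffin and Brown, 2011), one of the alternatives suggested by Cortinovis and Caron (2025). For $d\ge2$, it has an infinite spike at zero, and its tails are of order $|\beta|^{-d-2c}$.

**Theorem 4.5 (No loss under the NEG prior).** *Let $\delta\in(0,1)$, $c\in(0,1/2]$, $d>4+2c$ and*
$$
\eta^2>1+\frac{(2+2c)\,(4r+2\sqrt{d+1})^2}{(d-2)(d-4-2c)} .
$$
*Then $\operatorname{rad}\mathcal R_\delta(w)<r$ and $\operatorname{vol}\mathcal R_\delta(w)<\operatorname{vol}(B_r)$ for every $w$.*

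This covers every $d\ge5$, and the horseshoe's tails, $c=1/2$, for every $d\ge6$. The gain can be large. With $d=10$, $\delta=0.1$, $c=1/2$ and $\eta=7$, the region is always smaller than the classical ball, and has less than a tenth of its volume at $w=0$.

Next, take $\nu\sim C^+(0,1)$ in (2). This is the horseshoe (Carvalho et al., 2010) at the default scale of FAB-PPI, with one variance shared by all coordinates (Polson and Scott, 2012).

**Theorem 4.6 (The horseshoe).** *Under this prior, $\operatorname{rad}\mathcal R_\delta(w)<r$ in each of the following cases:*

*(i) $d\ge6$, $\delta\in(0,1)$, and $|w|$ is sufficiently large;*

*(ii) $d\ge d_0$, $\delta\ge e^{-d}$, and $w$ is arbitrary, where $d_0$ is an absolute constant.*

Both theorems and the numerical example are proved in Section S2.4.

### 4.3 FAB-PPI for Mean Estimation

Under the squared loss, $\widehat\Delta$ and $\widehat\Sigma$ do not depend on $\theta$. Moreover, $\mathcal T_{\alpha-\delta}=\widehat m_\theta+\mathcal T_0$ for a bounded set $\mathcal T_0$ that does not depend on $\theta$. We measure mean radii after multiplying by $\widehat\Sigma^{-1/2}$.

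**Corollary 4.7.** *(i) On every dataset and for any $\mathcal T_0$, a prior of price $\lambda$ gives*
$$
\operatorname{rad}\mathcal C_\alpha^{\mathrm{FABPP}}\le e^{\lambda/d}\operatorname{rad}\mathcal C_\alpha^{\mathrm{PP}}.
$$
*If $\widehat\Sigma^{-1/2}\mathcal T_0$ is a ball or a point, then also $\operatorname{vol}\mathcal C_\alpha^{\mathrm{FABPP}}\le e^{\lambda}\operatorname{vol}\mathcal C_\alpha^{\mathrm{PP}}$. Under Theorem 4.5 or 4.6(ii), both inequalities hold strictly with factor one.*

*(ii) Suppose that $\widehat\Sigma^{-1/2}(\widehat\Delta-\Delta)\to\mathcal N(0,\mathrm I)$, that $\widehat\Sigma\to0$ in probability, and that $\mathcal T_{\alpha-\delta}$ is asymptotically valid. If $\nabla\ell(w)\to0$ as $|w|\to\infty$, as for the NEG and horseshoe priors, then $\liminf\Pr(\theta^\star\in\mathcal C_\alpha^{\mathrm{FABPP}})\ge1-\alpha$.*

The proof is in Section S2.5. The case of a point is the one used in the experiments of Cortinovis and Caron (2025).

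## 5 Discussion and Extensions

We showed that the worst-case loss of FAB-PPI can be bounded before any label is collected, using only the marginal likelihood.

Some questions remain. The constant $e^\lambda$ is optimal over all priors and dimensions, but it can be conservative for a particular prior, and we have not determined the best constant for fixed $d$. The value of $d_0$ given by our proof is far too large to be practical, so Theorem 4.5 is the result to use in moderate dimension. The smallest dimension in which the horseshoe never loses is open. Finally, when the rectifier depends on $\theta$, our bounds apply to the Minkowski sum in (1) at each $\theta$, but do not directly control the resulting set of parameters.

# Supplementary Material

## S1 Additional Background Material

### S1.1 Noncentral Chi-Square Laws

Let $F(x,\lambda)$ be the distribution function of $\chi^2_d(\lambda)$. The density of $\chi^2_{d+2j}(\lambda)$ is
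$$
f_j(x,\lambda)=\tfrac12e^{-(x+\lambda)/2}(x/\lambda)^{(d+2j-2)/4}I_{d/2+j-1}(\sqrt{\lambda x}),
$$
extended by continuity to $\lambda=0$. The representation of these laws as Poisson mixtures gives the standard identities
$$
\partial_xF=f_0,\qquad\partial_\lambda F=-f_1,\qquad\partial_xf_{j+1}=-\partial_\lambda f_j=\tfrac12(f_j-f_{j+1}),\qquad xf_0=d\,f_1+\lambda f_2.\tag{S1}
$$
Along a curve $F(x,\lambda)=v$, they imply
$$
\frac{\mathrm dx}{\mathrm d\lambda}=\frac{f_1}{f_0}\le\frac xd,\qquad\frac{\mathrm df_1}{\mathrm d\lambda}=\frac{f_0f_2-f_1^2}{2f_0}\le0.\tag{S2}
$$
The last step is Turán's inequality, $I_{\mu-1}I_{\mu+1}\le I_\mu^2$ on $(0,\infty)$ for $\mu>0$ (Thiruvenkatachar and Nanjundiah, 1951). Integrating the first bound gives
$$
r_\lambda^2\le e^{\lambda/d}r^2.\tag{S3}
$$

Let $b(E)=\int_Ez\,d\gamma$. If $B=B(\zeta,\sqrt x)$ and $|\zeta|^2=\lambda$, then $\gamma(B)=F(x,\lambda)$. Differentiating with respect to the radius, the centre and a dilation about the origin gives, respectively,
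$$
P(B)=2\sqrt x f_0,\qquad b(B)=2f_1\zeta,\qquad D(B)=2xf_0-2\lambda f_1.\tag{S4}
$$

### S1.2 Gaussian Isoperimetry

Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. The Gaussian isoperimetric inequality states that $P(\Omega)\ge\mathcal I(\gamma(\Omega))$ for every open set $\Omega$ with smooth boundary (Sudakov and Tsirelson, 1974; Borell, 1975).

We also set $\omega(v)=\sqrt{2d\,v(1-v)}$. Since $-D(E)$ is the covariance of $1_E(Z)$ and $|Z|^2$, we have $|D(E)|\le\omega(\gamma(E))$.

## S2 Proofs

### S2.1 Theorem 4.4 - Isoperimetry for Off-Centre Balls

We define a function $G$ on $(0,\infty)\times(0,1)$. Let $x_0=x_0(v)$ solve $F(x_0,0)=v$.

For $x\ge x_0$, there is a unique $\lambda\ge0$ with $F(x,\lambda)=v$, and we set
$$
G(x,v)=2xf_0+2\lambda f_1.
$$
By (S4), this equals $2\sqrt xP(B)-D(B)$ for a ball $B$ of radius $\sqrt x$ and measure $v$. By (S1), the partial derivatives of $2xf_0+2\lambda f_1$ in $x$ and $\lambda$ are $(d+\lambda-x)f_0$ and $-(d+\lambda-x-2)f_1$. Since $\mathrm dv=f_0\,\mathrm dx-f_1\,\mathrm d\lambda$, we obtain
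$$
G_x=2f_0,\qquad G_v=d-2+\lambda-x,\qquad G_{vv}=-1/f_1.\tag{S5}
$$

For $x<x_0$, no such ball exists. Put $D_0=2x_0f_0(x_0,0)=2d\,f_1(x_0,0)$ and
$$
G(x,v)=D_0\,\{1+\log(x/x_0)\}.
$$
As functions of $v$, we have $D_0'=d-x_0$ and $x_0'=2x_0/D_0$. Therefore
$$
G_x=\frac{D_0}x,\qquad G_v=(d-x_0)\Big(1+\log\frac x{x_0}\Big)-2,\qquad G_{vv}=-\frac{2d}{D_0}+\frac{2x_0}{D_0}\log\frac{x_0}x.\tag{S6}
$$
The two definitions of $G$, and the derivatives in (S5) and (S6), agree at $x=x_0$. Hence $G$, $G_x$, $G_v$ and $G_{vv}$ are continuous everywhere.

**Lemma S2.1.** *For every $x>0$ and every set $E$ with $\gamma(E)=v\in(0,1)$,*
$$
D(E)-\tfrac12G_{vv}(x,v)\,|b(E)|^2\le x\,G_x(x,v).
$$

*Proof.* Suppose first that $x\ge x_0$, and let $\lambda,f_0,f_1$ correspond to $(x,v)$. For $\zeta\in\mathbb R^d$, let $B'=B(\zeta,\sqrt{x'})$ have measure $v$. This ball minimises $\int_E|z-\zeta|^2d\gamma$ among sets of measure $v$. Expanding the square and using (S4),
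$$
D(E)+2\zeta\cdot b(E)\le D(B')+2\zeta\cdot b(B')=G(x',v).
$$
Along the curve $F=v$, the derivative of $G$ with respect to the noncentrality is $2f_1$, by (S2) and (S5). This derivative is nonincreasing by (S2). Concavity therefore gives
$$
G(x',v)\le G(x,v)+2f_1(|\zeta|^2-\lambda)=2xf_0+2f_1|\zeta|^2.
$$
Taking $\zeta=b(E)/(2f_1)$ yields $D(E)+|b(E)|^2/(2f_1)\le2xf_0$, which is the claim.

At $x=x_0$, this reads $D(E)+d\,|b(E)|^2/D_0\le D_0$. For $x<x_0$, (S6) gives $xG_x=D_0$ and $-G_{vv}\le2d/D_0$, so the claim follows in that case too. ∎

**Lemma S2.2.** *For all $R>0$ and $v\in(0,1)$, we have $G(R^2,v)\le2R\,\mathcal I(v)+\omega(v)$.*

*Proof.* If $R^2<x_0$, then $G\le D_0\le\omega(v)$. Otherwise, let $B$ be a ball of radius $R$ and measure $v$. By (S4) and (S5),
$$
\partial_R\{G(R^2,v)/R\}=D(B)/R^2\ge-\omega(v)/R^2.
$$
As $R\to\infty$ with $v$ fixed, $R-\sqrt\lambda\to\Phi^{-1}(v)$. The asymptotic relation $I_\mu(y)\sim e^y/\sqrt{2\pi y}$ then gives $P(B)\to\mathcal I(v)$. Hence $G(R^2,v)/R=2P(B)-D(B)/R\to2\mathcal I(v)$. Integrating the derivative from $R$ to infinity completes the proof. ∎

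*Proof of Theorem 4.4.* It is enough to show that, for every $R>0$,
$$
2R\,P(\Omega)\ge G(R^2,\gamma(\Omega))+D(\Omega).\tag{S7}
$$
For $t\in(0,1]$ and $z\in\mathbb R^d$, let $E_{t,z}=(\Omega-z)/\sqrt t$ and $h(t,z)=\gamma(E_{t,z})\in(0,1)$. Then
$$
\partial_th=\tfrac12\nabla^2h,\qquad\nabla h=b(E_{t,z})/\sqrt t,\qquad\nabla^2h=-D(E_{t,z})/t.
$$
Define $H(t,z)=G(R^2/t,h)-t\nabla^2h$. With $x=R^2/t$, Lemma S2.1 gives
$$
t\,(\partial_t-\tfrac12\nabla^2)H=-xG_x-\tfrac12G_{vv}\,|b(E_{t,z})|^2+D(E_{t,z})\le0.
$$
Let $\phi_t$ be the density of $\sqrt tZ$. By Lemma S2.2 and the Gaussian isoperimetric inequality for $E_{t,z}$,
$$
H(t,z)\le\frac{2R}{\sqrt t}\,\mathcal I(h)+2\omega(h)\le2R\int_{\partial\Omega}\phi_t(\cdot-z)+2\omega(h).
$$

Let $X$ be a standard Brownian motion started at the origin. By Itô's formula, $H(1-s,X_s)$ is a local submartingale on $[0,1-t]$. It is bounded above, so Fatou's lemma gives
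$$
H(1,0)\le\mathbb E\,H(t,\sqrt{1-t}\,Z)\le2R\,P(\Omega)+2\,\mathbb E\,\omega\big(h(t,\sqrt{1-t}\,Z)\big).
$$
As $t\to0$, we have $h(t,\sqrt{1-t}\,Z)\to1_\Omega(Z)$ almost surely, so the last term vanishes. Since $H(1,0)$ is the right side of (S7), the result follows. ∎

### S2.2 Theorem 4.3 - Noncentral Chi-Square Comparison

By continuity of $r_\lambda$, we may assume $\lambda>0$. Write $T(z)=T_\beta(\beta+z)$ and $t_*=t_\delta(\beta)$, so that $\pi(\beta+z)$ is proportional to $e^{T(z)}\phi(z)$. For $t>0$, the set $\Omega_t=\{T<t\}$ is bounded with smooth boundary. By the coarea formula, $v(t)=\gamma(\Omega_t)$ has continuous derivative
$$
v'(t)=\int_{\partial\Omega_t}\phi/|\nabla T|.
$$

Let $0<t\le t_*$, and integrate $\nabla^2(e^T\phi)\le\lambda e^T\phi$ over $\Omega_t$. The divergence theorem and the identity $\operatorname{div}(z\phi)=(d-|z|^2)\phi$ give
$$
\int_{\partial\Omega_t}\phi\,|\nabla T|\le D(\Omega_t)+\lambda M(t),
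$$
where
$$
M(t)=\int_{\Omega_t}e^{T-t}d\gamma=v(t)-\int_0^te^{s-t}v(s)\,ds.
$$
For any $x>0$, we have $x/|\nabla T|+|\nabla T|\ge2\sqrt x$. Combining this with (S7),
$$
x\,v'(t)\ge2\sqrt x\,P(\Omega_t)-D(\Omega_t)-\lambda M(t)\ge G(x,v(t))-\lambda M(t).
$$
Choose $x=x(t)$ so that $F(x(t),\lambda)=v(t)$. Then $x(0)=0$, $x(t_*)=r_\lambda^2$ and $v'=f_0x'$. It follows that
$$
x'(t)\ge2+\frac{\lambda\,\{2f_1-M(t)\}}{x f_0},\tag{S8}
$$
where $f_0$ and $f_1$ are evaluated at $(x(t),\lambda)$.

By (S1), $\partial_x(2e^{x/2}f_1)=e^{x/2}f_0$. Since $f_1(0,\lambda)=0$, integration by parts gives, for $y>0$,
$$
2f_1(2y,\lambda)=F(2y,\lambda)-\int_0^ye^{s-y}F(2s,\lambda)\,ds.\tag{S9}
$$

Suppose that $\sigma=\max_{0\le s\le t_*}\{s-x(s)/2\}$ is positive, and let $t$ attain it. Then $t>\sigma$ and $x'(t)\le2$. Moreover, $v(s)\ge F(2(s-\sigma),\lambda)$ on $[\sigma,t]$, with equality at $t$, and $v>0$ on $(0,\sigma)$. Comparing the expression for $M(t)$ with (S9) at $y=t-\sigma$ gives $M(t)<2f_1(x(t),\lambda)$. Then (S8) gives $x'(t)>2$, a contradiction. Hence $2t_*\le x(t_*)=r_\lambda^2$. ∎

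### S2.3 Theorem 4.2 - Worst-Case Loss

**Lemma S2.3.** *Let $\lambda\ge0$, and suppose that $\nabla^2\pi\le\lambda\pi$ on every acceptance region containing $w$. Then, for all $\beta\in\mathcal R_\delta(w)$, unit vectors $u$ and $\rho>0$,*
$$
u\cdot(\beta-w)\le\frac{r_\lambda^2+\rho^2}{2\rho}+\frac{\ell(w+\rho u)-\ell(w)}\rho.\tag{S10}
$$
*If also $\nabla^2\ell\le\mu$ on $B(w,\rho)$, then*
$$
\operatorname{rad}\mathcal R_\delta(w)\le\frac{r_\lambda^2}{2\rho}+\frac\rho2\Big(1+\frac\mu d\Big).\tag{S11}
$$

*Proof.* By Theorem 4.3,
$$
\psi(w)-\psi(w+\rho u)+\rho\,u\cdot\beta\le T_\beta(w)\le r_\lambda^2/2,
$$
which rearranges to (S10). The function $\ell(y)-\mu|y-w|^2/(2d)$ is superharmonic on $B(w,\rho)$. Hence $\mathbb E\,\ell(w+\rho U)-\ell(w)\le\mu\rho^2/(2d)$, and averaging (S10) gives (S11). ∎

From now on, we also use an equivalent description of the FAB test. Let
$$
S_\beta(z)=\tfrac12|z|^2+\ell(\beta+z)-\ell(\beta),
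$$
and let $\tau(\beta)$ be the $(1-\delta)$ quantile of $S_\beta(Z)$. Then $w\in A_\delta(\beta)$ if and only if $S_\beta(w-\beta)\le\tau(\beta)$.

*Proof of (i).* We have $\nabla^2\ell=\nabla^2\pi/\pi-|\nabla\ell|^2\le\lambda$. Apply (S11) with $\mu=\lambda$ and $\rho=r_\lambda/\sqrt{1+\lambda/d}$. The remaining bounds follow from (S3) and Urysohn's inequality. ∎

*Proof of (ii).* Consider first the improper prior with density $\Lambda(|\beta|)$, where
$$
\Lambda(\rho)=\mathbb E\,e^{\sqrt\lambda\rho U_1}=\sum_{j\ge0}\frac{(\lambda\rho^2/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}.
$$
Its marginal is $e^{\lambda/2}\Lambda(|w|)$, which satisfies $\nabla^2\pi=\lambda\pi$. The function $\Lambda$ is increasing and at least one, and $\Lambda(\sqrt{yd})\to e^{\lambda y/2}$ as $d\to\infty$. A point $\beta$ belongs to $\mathcal R_\delta(0)$ whenever
$$
\Pr\big(|Z|^2+2\log\Lambda(|\beta+Z|)\le|\beta|^2\big)<1-\delta.\tag{S12}
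$$
This holds for $|\beta|<r$.

Fix $\varepsilon\in(0,1/2)$, and suppose that $r^2\le|\beta|^2\le r^2+2\lambda(1-2\varepsilon)$. Since $r^2/d\to1$, the event $|\beta+Z|^2<(2-\varepsilon)d$ has probability exponentially small in $d$, uniformly in such $\beta$. Outside this event, $2\log\Lambda(|\beta+Z|)\ge2\lambda(1-\varepsilon)$ for large $d$. Thus, the probability in (S12) is at most $F(r^2-2\lambda\varepsilon,0)$ plus an exponentially small term. The $\chi^2_d$ density is of order $d^{-1/2}$ on $[r^2-2\lambda\varepsilon,r^2]$, so (S12) holds for large $d$. The volume ratio at $w=0$ is therefore at least
$$
\{1+2\lambda(1-2\varepsilon)/r^2\}^{d/2}\longrightarrow e^{\lambda(1-2\varepsilon)}.
$$

To obtain proper priors, fix $d$ and use densities proportional to $\min\{\Lambda(|\beta|),j\,p_\lambda(\beta)\}$. The distributional inequality $\nabla^2p\le\lambda p$ is preserved by minima and by convolution with $\phi$, so these priors have price at most $\lambda$. As $j\to\infty$, their unnormalised marginals increase to the one above. The limiting test statistic has no atoms, so the probabilities corresponding to (S12) converge for each $\beta$. Fatou's lemma then gives the same lower bound on the volume. Letting $d\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

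*Proof of (iii).* If the price is finite, use (i) and the bound $\operatorname{diam}K\le2\operatorname{rad}(K)/\mathbb E|U_1|$.

Conversely, suppose that all diameters are at most $C$. The compact convex set $A_\delta(w)$ has $\mathcal N(w,\mathrm I)$-measure at least $1/2$, so it contains $w$. Thus $\mathcal R_\delta(w)$ contains both $w$ and the posterior mean $w+\nabla\ell(w)$, and $|\nabla\ell|\le C$. For every unit vector $u$,
$$
\mathbb E[e^{u\cdot(\beta-w)}\mid W=w]=e^{1/2}\,\pi(w+u)/\pi(w)\le e^{1/2+C}.
$$
Hence $\mathbb E[|\beta-w|^2\mid W=w]$ is bounded in $w$. ∎

### S2.4 Theorems 4.5 and 4.6 - Priors With No Loss

Write $q=\nabla^2\pi/\pi$.

**Lemma S2.4.** *Suppose that $\pi$ is radially nonincreasing and $|\nabla\ell|\le K$. Set*
$$
\lambda_w=\sup\{q(z)_+\mid |z|\ge|w|-2r-2K\},\qquad\mu_w=\sup_{B(w,2r)}\nabla^2\ell.
$$
*If $\lambda_w\le d\log2$ and $\lambda_w+\mu_w<0$, then $\operatorname{rad}\mathcal R_\delta(w)<r$.*

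*Proof.* Since $\gamma(B_r)=1-\delta$, we have $\tau(\beta)\le\max_{B_r}S_\beta\le r^2/2+Kr$. Also $S_\beta(z)\ge|z|^2/2-K|z|$. Hence $w\in A_\delta(\beta)$ implies $|w-\beta|\le r+2K$.

If $|z|<|\beta|-r$, then $z$ is closer to the origin, and further from $\beta$, than every point of $B(\beta,r)$. Thus $S_\beta(z-\beta)>\max_{B_r}S_\beta$, and $z\notin A_\delta(\beta)$. Every acceptance region containing $w$ therefore lies in $\{|z|\ge|w|-2r-2K\}$.

Apply (S11) with $\rho=re^{\lambda_w/d}\le2r$. Together with (S3), it gives
$$
\operatorname{rad}\mathcal R_\delta(w)\le\tfrac r2\big\{1+e^{(\lambda_w+\mu_w)/d}\big\}<r.\qquad∎
$$

For a mixture (2), let $\kappa=1/(1+\nu^2)$ and $s=|z|^2$. In the rest of this section, expectations are posterior expectations given $W=z$. With $g=\mathbb E\kappa$ and $V=\operatorname{var}\kappa$, differentiation under the integral gives
$$
\nabla\ell=-gz,\qquad q=s\,\mathbb E\kappa^2-d\,g,\qquad\nabla^2\ell=sV-d\,g,\qquad\frac{\mathrm dg}{\mathrm ds}=-\frac V2.\tag{S13}
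$$
We bound these moments by integration by parts, as is usual in minimax shrinkage estimation.

*Proof of Theorem 4.5.* Put $L=\eta^2-1$ and $k=2+2c$. The posterior density of $\kappa$ on $(0,1]$ is
$$
p(\kappa)\propto\kappa^{d/2-2}\Big(\frac\kappa{1+L\kappa}\Big)^{1+c}e^{-s\kappa/2}.
$$
For smooth $f$ with $f(1)\ge0$, integrating $(2\kappa fp)'$ gives
$$
\mathbb E\Big[2\kappa f'(\kappa)+f(\kappa)\Big(d-2+\frac k{1+L\kappa}-s\kappa\Big)\Big]\ge0.\tag{S14}
$$
We use four choices of $f$.

1. For $f=1$, we get $sg\le d+1$. Since $g\le1$, we may take $K=\sqrt{d+1}$.
2. For $f=\kappa$, we get $q\le k\,\mathbb E[\kappa/(1+L\kappa)]\le k/(L+1/g)$, by Jensen's inequality.
3. For $f=\kappa-g$, we get $sV\le2g$, because $\kappa$ and $1/(1+L\kappa)$ are negatively correlated. Hence $\nabla^2\ell\le-(d-2)g$.
4. For $f=\kappa-\mathbb E\kappa^2/g$, the function $\kappa f$ has mean zero and changes sign once, from negative to positive. Its product with the decreasing function $k/\{\kappa(1+L\kappa)\}-s$ therefore has nonpositive mean. Since $\mathbb Ef=-V/g$, we get $(d-2)V\le2g^2$.

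View $\xi=g^{-1/2}$ as an increasing function of $|z|$. By items 3 and 4,
$$
(\xi')^2=\frac14\cdot\frac{sV}g\cdot\frac V{g^2}\le\frac1{d-2}.
$$
Let $\xi_-$ and $\xi_+$ be its values at the radii $(|w|-2r-2K)_+$ and $|w|+2r$, and put $R_0=4r+2K$. By the Cauchy–Schwarz inequality,
$$
\xi_+^2\le\Big(\xi_-+\frac{R_0}{\sqrt{d-2}}\Big)^2\le(\xi_-^2+L)\Big(1+\frac{R_0^2}{(d-2)L}\Big).
$$
The assumption on $\eta$ says that the last factor is smaller than $(d-2)/k$. Hence
$$
\lambda_w\le\frac k{L+\xi_-^2}<\frac{d-2}{\xi_+^2}\le-\mu_w.
$$
Finally, $\lambda_w\le3<d\log2$ because $d\ge5$. Lemma S2.4 and Urysohn's inequality give the result. ∎

*The numerical example.* For $d=10$ and $\delta=0.1$, we have $15.98<r^2<15.99$. With $c=1/2$, the threshold for $\eta^2$ is below $40$, so $\eta=7$ is allowed. By item 2, the price is at most $3/49$, and (S3) gives $r_\lambda^2<16.1$.

Taking $f=1-\kappa$ in (S14), where equality holds because $f(1)=0$, gives $g\ge(d-2)/(d+s)$. Hence $\ell(z)-\ell(0)\le-4\log(1+s/10)$. With $\rho^2=12$, (S10) shows that $\mathcal R_\delta(0)\subset B_{3.15}$, and $(3.15/r)^{10}<0.1$.

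*Proof of Theorem 4.6.* Put $a=d+1$. The posterior density of $\kappa$ is proportional to $\kappa^{a/2-1}(1-\kappa)^{-1/2}e^{-s\kappa/2}$.

(i) By Watson's lemma, $sg\to a$ and $s^2\,\mathbb E\kappa^2\to a(a+2)$ as $s\to\infty$. By (S13), $\nabla\ell$ is bounded, $sq\to3a$ and $s\nabla^2\ell\to-a(d-2)$. Hence $\lambda_w\to0$ and $|w|^2(\lambda_w+\mu_w)\to a(5-d)<0$. Lemma S2.4 applies for large $|w|$.

(ii) Integrating the derivative of $\kappa^{a/2}(1-\kappa)^{1/2}e^{-s\kappa/2}$ gives $s\,\mathbb E\kappa^2=(s+a+1)g-a$. With $X(s)=sg-a$, it follows that
$$
g\ge\frac a{s+a+1},\qquad q=X+2g,\qquad2X'=g-(1-g)X.
$$

We claim that $X<Mg$ for all $s$, where $M=2\sqrt a$ and $a\ge25$. Since $X(0)=-a$, there would otherwise be a first point $s$ with $X=Mg$. There, $g=a/(a+y)$, where $y=s-M-a>0$.

At this point, $X'\ge Mg'=M(X'-g)/s$. Substituting the expression for $X'$ gives $(M-1)y\le a+2M$, so $y\le\sqrt a$. On the other hand, the last zero of $X$ before $s$ exceeds $a$, and $X'\le1/2$ from there to $s$. Hence $Mg\le(s-a)/2$, which rearranges to $Ma\le y(y+M+a)$. Together, these bounds give $2a^{3/2}\le3a+a^{3/2}$, which is false. The claim follows.

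Consequently, $sg\le2a$, so we may take $K=\sqrt{2a}$. With $\xi^2=1+s/a$, we also have
$$
\frac1{2\xi^2}\le g\le\frac3{\xi^2},\qquad q\le\frac{9\sqrt a}{\xi^2}.
$$
If $s\le a/2$, then $\nabla^2\ell\le q\le2-a/2$. If $s\ge a/2$, then $\nabla^2\ell=q-sg^2\le(9\sqrt a-a/12)/\xi^2$. For large $d$, we thus have $\nabla^2\ell\le-a/(24\xi^2)$ everywhere.

When $\delta\ge e^{-d}$, the Chernoff bound gives $r^2\le5d$, so $4r+2K\le12\sqrt a$. The function $\xi$ is at least one and is $a^{-1/2}$-Lipschitz in $|z|$. With $\xi_\pm$ denoting its values at the same radii as in the previous proof, this gives $\xi_+\le13\xi_-$. Therefore, for every $w$,
$$
\lambda_w\le\frac{9\sqrt a}{\xi_-^2},\qquad\mu_w\le-\frac a{24\cdot13^2\,\xi_-^2}.
$$
Both conditions of Lemma S2.4 hold once $d$ exceeds an absolute constant. ∎

### S2.5 Corollary 4.7 - FAB-PPI for Mean Estimation

(i) Let $w=\widehat\Sigma^{-1/2}\widehat\Delta$ and $\mathcal T_1=\widehat\Sigma^{-1/2}\mathcal T_0$. After standardisation, reflection and translation, the FAB-PPI and PPI regions are $\mathcal R_\delta(w)+\mathcal T_1$ and $B_r+\mathcal T_1$. The statements on mean radius follow from additivity and Theorems 4.2, 4.5 and 4.6. If $\mathcal T_1$ is a ball or a point, then $B_r+\mathcal T_1$ is a ball, and Urysohn's inequality gives the statements on volume.

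(ii) Let $\widehat\beta=\widehat\Sigma^{-1/2}\Delta$ and $\widehat Z=\widehat\Sigma^{-1/2}(\widehat\Delta-\Delta)$. The rectifier is covered exactly when $S_{\widehat\beta}(\widehat Z)\le\tau(\widehat\beta)$.

If $\Delta=0$, this event has limiting probability $1-\delta$, since $S_0$ is continuous and $S_0(Z)$ has no atoms. If $\Delta\ne0$, then $|\widehat\beta|\to\infty$ in probability. As $|\beta|\to\infty$, the assumption on $\nabla\ell$ gives $S_\beta(z)\to|z|^2/2$ locally uniformly, and hence $\tau(\beta)\to r^2/2$. By Slutsky's lemma, the limiting probability is again $1-\delta$. A union bound with the event that $\mathcal T_{\alpha-\delta}$ misses $m_{\theta^\star}$ completes the proof. ∎
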